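# STABLE MICROSTRUCTURE IN POLYCONVEX ELASTICITY AND OPTIMAL CONTROL OF LOCAL ENERGY MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether local energy minimizers can replace global ones in optimal control of finite strain elasticity. We construct a smooth, homogeneous, frame indifferent and strictly polyconvex stored energy function with a smooth periodic microstructure. This microstructure is a strict strong local minimizer, under its own boundary displacements, on every bounded Lipschitz domain. The material agrees with a compressible Mooney–Rivlin law up to any prescribed stretch, but we do not retain isotropy beyond it. Modulating the microstructure gives smooth, uniformly bi-Lipschitz strict local minimizers whose uniform limit is not an equilibrium. For this material, a tracking problem with boundary displacement control is solvable over global minimizers and unsolvable over local ones. Moreover, the pure displacement problem on a ball can have two global minimizers.

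## 1. Introduction

In finite strain elasticity, the boundary data do not determine the state of a body. The existence theory for optimal control, due to Lubkoll, Schiela and Weiser [11] and extended to contact by Schiela and Stöcklein [15], therefore admits only global minimizers of a polyconvex energy as states. Real bodies and descent methods, however, come to rest in local minimizers. Section 6 of [15] points out this discrepancy and leaves open whether the regularization proposed there can be justified for local minimizers. Such a theory needs a basic closure property: a limit of local minimizers should at least be an equilibrium.

Weak equilibria can be very irregular. Müller and Šverák [13] and Székelyhidi [18] constructed nowhere $C^1$ critical points of quasiconvex and polyconvex integrals, and these can be local minimizers in $W^{1,\infty}$ [10, 18]. Strong local minimizers behave much better. Under standard growth assumptions they are partially regular [10], and for affine data on star-shaped domains they are affine [8, 19]. The classical polyconvex examples of non-global local minimizers rely on the topology of the body [14]. On a ball, Horák and Kružík [7] recently obtained two smooth equilibria with the same boundary values, without a claim of minimality. To our knowledge, it has remained unknown whether smooth strong local minimizers of a homogeneous, strictly polyconvex material can develop fine oscillations.

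We show that they can, and that the closure property fails. The material is smooth and frame indifferent. It is obtained by modifying a given law, such as the Mooney–Rivlin law of [15], at large stretches only. It has the following properties.

- There is a smooth non-affine equilibrium on $\mathbb R^3$ with periodic gradient. It is a strict $L^2$-local minimizer under its own boundary values on every bounded Lipschitz domain (Theorem 5.1).
- A sequence of smooth, injective strict local minimizers converges uniformly to a smooth deformation that violates the equilibrium equation (Theorem 6.2).
- The pure displacement problem on a ball has two global minimizers for suitable smooth, embedded boundary values (Theorem 7.1).
- A tracking problem with displacement control is solvable over global minimizers but not over local ones. The energy modification of [15] does not repair this (Theorem 7.2).

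The third statement answers negatively the version for minimizers of Ball's uniqueness question ([3], Problem 8), which is recorded as open in [7]. Spadaro [16] had proved non-uniqueness for polyconvex integrands without the constraints of elasticity. We do not treat isotropic materials, traction control or active contact.

The construction starts from Šverák's three plane waves and his cubic $-t_1t_2t_3$ [17], in a square wave form related to the one in [12]. Šverák's waves have less energy than their mean, which destroys quasiconvexity. Here, nearly square waves keep the gradient close to the boundary of a cube, where a modified cubic has polyconvex supporting functions. After a polyconvex extension, the mean has less energy than the waves, but the waves remain stable. Geometrically, the wave fronts form a kagome tiling whose triangles carry the excess energy. Moving a front shrinks the triangles on one side and enlarges those on the other.

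Section 2 gives the setting and a sufficient condition for local minimality. Section 3 treats the three-wave energy, and Section 4 proves stability on domains with arbitrarily many periods. The stored energy function is built in Section 5, and the pattern is modulated in Section 6. Section 7 draws the consequences.

## 2. Local energy minimizers in hyperelasticity

### 2.1. Nonlinear elasticity

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with boundary $\Gamma$. We write $\mathbb M^3$ for the $3\times3$ matrices, $\mathbb M^3_+$ for those with positive determinant, $Id$ for the unit matrix and $id$ for the identity map. Set

$$M'(F):=(\operatorname{Cof}F,\det F),\qquad M(F):=(F,M'(F)).$$

A function is *polyconvex* or *polyaffine* if it is a convex or affine function of $M(F)$, respectively. For fixed $G$, both $M(F+G)$ and $M(GF)$ are affine in $M(F)$. Polyaffine terms contribute neither to the equilibrium equation nor to the second variation on $H^1_0$. Quadratic forms are written as $D^2W(F)[H]$. The letters $c,C$ denote positive constants that may change from line to line.

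**Assumption 2.1.** The stored energy function $W\in C^\infty(\mathbb M^3_+)$ has the following properties.

1. $W(QF)=W(F)$ for all $Q\in SO(3)$, and $W(F)\to\infty$ as $\det F\to0^+$.
2. For some $c_0>0$, the function $W-c_0|M|^2$ is non-negative and polyconvex.
3. $W(GF)\le C(1+W(F))$ for all $F$, locally uniformly in $G\in\mathbb M^3_+$.

Up to an additive constant, this covers the Mooney–Rivlin law

$$a|F|^2+b|\operatorname{Cof}F|^2+c(\det F)^2-d\log\det F,\qquad a,b,c,d>0. \tag{2.1}$$

We put $W=\infty$ outside $\mathbb M^3_+$ and define

$$I(y):=\int_\Omega W(\nabla y)\,dx,\qquad \mathcal A(b):=\{y\in H^1(\Omega;\mathbb R^3): y=b\text{ on }\Gamma,\ I(y)<\infty\}.$$

By Ball's theorem, $I$ is sequentially weakly lower semicontinuous on $H^1$, see [1] and ([5], Proof of Thm. 7.7-1). An *equilibrium* is a solution of $\operatorname{div}DW(\nabla y)=0$.

**Definition 2.2** (Local minimizer). A deformation $y$ of finite energy is a local minimizer if there is $r>0$ such that $I(z)\ge I(y)$ for all $z\in\mathcal A(y)$ with $\|z-y\|_{L^2}\le r$. It is strict if equality implies $z=y$.

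This implies local minimality in $L^\infty$ and in every $W^{1,p}$ with $p\geq 2$.

### 2.2. A sufficient condition

Results of the next type are known for quasiconvex integrands of polynomial growth [4, 6]. We include a proof that allows the singularity of $W$.

**Proposition 2.3.** *Let Assumption 2.1 hold, and let $y\in C^\infty(\overline\Omega)$ be an equilibrium with $\det\nabla y>0$ on $\overline\Omega$. If $\int_\Omega D^2W(\nabla y)[\nabla\phi]\,dx>0$ for all $\phi\in H^1_0\setminus\{0\}$, then $y$ is a strict local minimizer.*

*Proof.* The quantities $|M(F+H)-M(F)|$ and $|M(H)|$ are comparable, locally uniformly in $F$. Taking a subgradient in Assumption 2.1(2), we find for each $F\in\mathbb M^3_+$ a vector $\beta$ with

$$R(F,\beta,H):=W(F+H)-W(F)-DW(F):H-\beta\cdot M'(H)\ge c|M(H)|^2\quad\text{for all }H. \tag{2.2}$$

The same $\beta$ works with $c/2$ at all $\tilde F$ near $F$. For small $H$, this follows from Taylor's formula. For the other $H$, it follows from

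$$|R(\tilde F,\beta,H)-R(F,\beta,H+\tilde F-F)|+|M(H)-M(H+\tilde F-F)|\le C|\tilde F-F|(1+|M(H)|).$$

A partition of unity gives a smooth field $\beta=(\beta_1,\beta_0)$ for which (2.2) holds at $F=\nabla y(x)$, uniformly on $\overline\Omega$.

Let $v\in H^1_0$ with $M(\nabla v)\in L^2$. By the divergence structure of the minors ([1], Lem. 6.1), $\int\beta_1:\operatorname{Cof}\nabla v$ is a bounded bilinear form in $(v,\nabla v)\in L^2\times L^2$, and

$$\int\beta_0\det\nabla v=-\tfrac13\int v\cdot(\operatorname{Cof}\nabla v)\nabla\beta_0 .$$

Suppose that $v_j\in H^1_0$, $0<e_j:=\|v_j\|_{L^2}\to0$ and $I(y+v_j)\le I(y)$. Then

$$0\ge\int R(\nabla y,\beta,\nabla v_j)+\int\beta\cdot M'(\nabla v_j), \tag{2.3}$$

and hence $\|M(\nabla v_j)\|_{L^2}\le Ce_j$. Along a subsequence, $v_j/e_j\rightharpoonup\phi$ in $H^1_0$ with $\|\phi\|_{L^2}=1$. The fields $e_j^{-1}\operatorname{Cof}\nabla v_j$ are bounded in $L^2$ and tend to zero in $L^1$, so they tend to zero weakly in $L^2$. Thus $e_j^{-2}\int\beta\cdot M'(\nabla v_j)\to\int\beta_1:\operatorname{Cof}\nabla\phi$.

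Let $E_j:=\{|\nabla v_j|\le e_j^{1/2}\}$. Then $1_{E_j}\nabla v_j/e_j\rightharpoonup\nabla\phi$ in $L^2$. We discard $R\ge0$ outside $E_j$ and expand it to second order on $E_j$. Its quadratic part is non-negative by (2.2), and therefore weakly lower semicontinuous. Dividing (2.3) by $e_j^2$, we obtain $\int D^2W(\nabla y)[\nabla\phi]\le0$, a contradiction. □

## 3. A reduced problem with three plane waves

We call a function *planar* if it is independent of $x_3$. Its gradient is identified with a $3\times2$ matrix when convenient. The mean over $\mathbb T^2:=(\mathbb R/2\pi\mathbb Z)^2$ is denoted by $\langle\cdot\rangle$. Define

$$\xi_1:=x_1,\quad\xi_2:=x_2,\quad\xi_3:=-x_1-x_2,\qquad L(t):=\begin{pmatrix}t_1&0&0\\0&t_2&0\\t_3&t_3&0\end{pmatrix},$$

$$TX:=(X_{11},X_{22},X_{13}+X_{31}),$$

$$q(X):=|Xe_3|^2+X_{12}^2+X_{13}^2+X_{21}^2+X_{23}^2+(X_{13}+X_{31}-X_{23}-X_{32})^2 .$$

Then $TL(t)=t$, and $TX$ depends only on the symmetric part of $X$. The form $q$ vanishes exactly on the range of $L$, so $q(X)$ is comparable to $|X-L(TX)|^2$.

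### 3.1. The profile and the reduced energy

Fix an even function $0\le\rho\in C_c^\infty(]-1,1[)$ with integral one, and write $\rho_\delta:=\delta^{-1}\rho(\cdot/\delta)$. Let

$$S:=\rho*\rho*\operatorname{sign},\qquad a:=1-(\rho*\operatorname{sign})^2,\qquad A:=a*a .$$

The function $S$ is odd and non-decreasing with $S'(0)>0$. The function $A$ is smooth, even and supported in $[-2,2]$. We can thus fix $m\in\,]0,1/8]$ with $2m|A'|\le S$ on $[0,\infty[$. For $0<\delta\le1/10$ and $0\le\nu\le1/10$, set

$$g_0(t):=-t_1t_2t_3-m\prod_{k=1}^3(1-t_k^2),\qquad f:=(1-\nu)\,\rho_\delta*\operatorname{sign}(\cos)+\nu\cos,$$

$$p(\xi):=-\frac1{2\pi}\int_0^{2\pi}\partial_1g_0\big(f(\xi),f(\zeta),f(\xi+\zeta)\big)\,d\zeta .$$

Both $f$ and $p$ are even and change sign under a shift by $\pi$. The autocorrelation of $\operatorname{sign}(\cos)$ is $1-2|\xi|/\pi$ on $[-\pi,\pi]$. For $\nu=0$ and $0\le\xi\le\pi/2$, this gives

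$$p(\xi)=\Big(\rho_\delta*\rho_\delta*\big(1-\tfrac2\pi|\cdot|\big)\Big)(\xi)-\frac{2m\delta}{\pi}A(\xi/\delta),\qquad p'(\xi)\le-\frac1\pi S(\xi/\delta).$$

Fixing $\delta$ small enough, we obtain

$$-p'\ge c\sin\ \text{ on }[0,\pi],\qquad p(\xi)-p(\pi/2-\delta)>1-m/4\ \text{ for }|\xi|\le2\delta . \tag{3.1}$$

Since $p$ depends continuously on $\nu$ in $C^2$, (3.1) persists for small $\nu>0$, with $c$ independent of $\nu$.

By Whitney's theorem on even functions [21], $f=\hat f(\cos)$ and $p=\hat p(\cos)$ with $\hat f,\hat p\in C^\infty([-1,1])$. We have $\hat p'\ge c$ and $\nu\le\hat f'\le C$. Moreover, $\hat f'=\nu$ wherever

$$|f|\ge t_e:=f(\pi/2-\delta)=1-\nu+\nu\sin\delta .$$

Hence $\hat f$ is a diffeomorphism of $[-1,1]$, and there is an even function $\varphi\in C^\infty(\mathbb R)$ with

$$\varphi'(f)=p,\qquad\varphi''\ge c_1\ \text{ on }[-1,1],\qquad\varphi''(\tau)\ge c_1/\nu\ \text{ for }t_e\le|\tau|\le1 . \tag{3.2}$$

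Here $c_1>0$ is independent of $\nu$. We define

$$g(t):=g_0(t)+\sum_k\varphi(t_k),\qquad t^0(x):=(f(\xi_1),f(\xi_2),f(\xi_3)),\qquad\Sigma:=t^0(\mathbb T^2).$$

The field $X_0:=L(t^0)$ is the gradient of an odd, periodic, planar map $v_0$. By (3.2) and the symmetry of $g$,

$$\partial_kg(t^0)\ \text{ has mean zero on every line }\xi_k=\text{const}. \tag{3.3}$$

Finally, extend $\hat f^{-1}$ smoothly to $\mathbb R$ and put

$$\Psi(t):=d_1^2+d_2^2+d_3^2-2d_1d_2d_3-1,\qquad d_k:=\hat f^{-1}(t_k).$$

At $t^0$ we have $d_k=\cos\xi_k$, and the addition theorem yields

$$\Psi(t^0)=0,\qquad\partial_k\Psi(t^0)f'(\xi_k)=2\sin\xi_1\sin\xi_2\sin\xi_3\quad(k=1,2,3). \tag{3.4}$$

For $K\ge0$, let $g^K:=g+\frac K2\Psi^2$.

### 3.2. Polyconvex supporting functions

A *mixed form* is a quadratic form $B(s)=\sum_{i<j}b_{ij}s_is_j$ on $\mathbb R^3$.

**Proposition 3.1.** *Let $\nu>0$ be sufficiently small. For each $K\ge0$, there are an open set $\mathcal T_K$ with $\Sigma\subset\mathcal T_K\subset\{|t|>3/4\}$ and mixed forms $B_t$ with $|B_t|\le C$ such that*

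$$g^K(t+s)\ge g^K(t)+\nabla g^K(t)\cdot s+B_t(s)+c|s|^2\qquad\text{for }t,\ t+s\in\mathcal T_K. \tag{3.5}$$

*The constants $c,C$ do not depend on $K$.*

*Proof.* First let $t=t^0(x)$ and $t':=t+s\in[-1,1]^3$. Write

$$E:=g_0(t')-g_0(t)-\nabla g_0(t)\cdot s,\qquad D_k:=\varphi(t_k')-\varphi(t_k)-\varphi'(t_k)s_k\ge\tfrac{c_1}2s_k^2 .$$

By (3.2),

$$D_k\ge\frac{c_1}{2\nu}s_k^2\qquad\text{if }|t_k|\ge t_e\text{ and }t_ks_k\ge0. \tag{3.6}$$

We claim that there is a uniformly bounded mixed form $B$, depending only on $t$, such that

$$E\ge B(s)-(1-m/2)\sum_kD_k-C\nu|s|^2, \tag{3.7}$$

with $C$ independent of $\nu$. Up to permutations, there are two cases.

*Case 1: $|t_2|,|t_3|\ge t_e$.* We insert $0\le1-t_k'^2\le1-t_k^2-2t_ks_k$ into $g_0(t')$. This gives a lower bound that is affine in each $s_k$ and has the correct value and gradient at $s=0$. Its cubic coefficient is $8mt_1t_2t_3-1\in[-2,0]$. Hence $E\ge B_0(s)-4|s_2s_3|$ for a mixed form $B_0$.

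Take $B(s):=B_0(s)-4\operatorname{sign}(t_2t_3)s_2s_3$. If $t_2s_2\le0$ and $t_3s_3\le0$, then $E\ge B(s)$. Otherwise, (3.6) applies for some $k\in\{2,3\}$, and $8|s_2s_3|\le D_k/2+C\nu|s|^2$. This proves (3.7).

*Case 2: $|t_1|,|t_2|<t_e$.* Now $\xi_1,\xi_2$ lie within $\delta$ of $\pi/2+\pi\mathbb Z$, so $\xi_3$ lies within $2\delta$ of $\pi\mathbb Z$. Changing the signs of two coordinates, we may assume $t_3>0$. Then $\nu/2\le t_3-t_e\le\nu$.

Choose $\varsigma=\pm1$ with $\varsigma(t_1+t_2)\ge0$ and put

$$\omega(t'):=(1-\varsigma t_1')(1-\varsigma t_2')\big[1-2mt_3(1+\varsigma t_1')(1+\varsigma t_2')\big]\ge0 .$$

Then $-\partial_3g_0(t_1',t_2',t_3)=\varsigma(t_1'+t_2')-1+\omega(t')$. On the cube, $g_0$ is convex in its third argument. Together with $1-t_3^2\le2\nu$, this yields

$$E\ge-t_3s_1s_2-\varsigma s_3(s_1+s_2)-C\nu|s|^2-s_3\big(\omega(t')-\omega(t)\big). \tag{3.8}$$

The number $r:=(1-\varsigma t_1)(1-\varsigma t_2)$ satisfies $r\le1$ and $r\le(1+\varsigma t_1)(1+\varsigma t_2)$. Therefore $\omega(t)\le r(1-mr)\le1-m$.

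If $s_3\le-4\nu/m$, then (3.1) gives

$$D_3\ge(1-m/4)(|s_3|-\nu)\ge(1-m/2)|s_3| .$$

The last term of (3.8) is then at least $-(1-m)|s_3|\ge-(1-m/2)D_3$.

If $s_3>-4\nu/m$, then $\varphi''\ge c_1/\nu$ between $t_3$ and $t_3+ms_3/8$, so $D_3\ge cs_3^2/\nu$. The last term of (3.8) is then at least $-C|s_3||s|\ge-D_3/2-C\nu|s|^2$. Thus (3.7) holds in this case too.

We now fix $\nu$ small. By (3.7), inequality (3.5) holds for $K=0$, $t\in\Sigma$ and $t+s\in[-1,1]^3$. For $t$ in the open cube, it implies $\frac12D^2g(t)[s]-B_t(s)\ge c|s|^2$ for all $s$. Such points are dense in $\Sigma$. Passing to limits of the bounded forms $B_t$, we obtain both inequalities at every $t\in\Sigma$. They remain true for $g^K$, because $\Psi=0$ on $\Sigma$.

To a point near $\Sigma$, assign the form of a nearest point of $\Sigma$. Taylor's formula gives (3.5) with $c/2$ for $|s|\le r_K$, where $r_K>0$. For $|s|\ge r_K$, the same inequality follows by uniform continuity if the neighborhood $\mathcal T_K$ is thin enough. The two cases also show that $|t|\ge t_e\geq 9/10$ on $\Sigma$.  □

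Since $(\operatorname{Cof}L(s))e_3=(-s_2s_3,-s_1s_3,s_1s_2)$, we can write $B_t(s)=\beta_t:\operatorname{Cof}L(s)$. Then

$$|B_t(TH)-\beta_t:\operatorname{Cof}H|\le Cq(H)^{1/2}|H|,\qquad|\beta_t:\operatorname{Cof}H|\le C_B|H|^2 .$$

Define

$$\Phi_{K,\kappa}(X):=g^K(TX)+\frac\kappa2q(X).$$

By Young's inequality, there is $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $TX,T(X+H)\in\mathcal T_K$,

$$\Phi_{K,\kappa}(X+H)\ge\Phi_{K,\kappa}(X)+D\Phi_{K,\kappa}(X):H+\beta_{TX}:\operatorname{Cof}H+c|H|^2 . \tag{3.9}$$

In particular, $\Phi_0:=\Phi_{0,\kappa_0}$ satisfies the strict Legendre–Hadamard condition along $X_0$, and Gårding's inequality holds for $D^2\Phi_0(X_0)$. For $\kappa\ge\kappa_0+K$ and bounded $X$, we also have

$$D^2\Phi_{K,\kappa}(X)[H]\ge D^2\Phi_0(X)[H]+K\mathcal N_X[H]-CK|\Psi(TX)||H|^2, \tag{3.10}$$

where

$$\mathcal N_X[H]:=q(H)+(\nabla\Psi(TX)\cdot TH)^2 .$$

### 3.3. Rigidity

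The only gradient fields not detected by $\mathcal N_{X_0}$ come from translating or dilating the pattern. Let $\mathcal H$ be the space of fields $k(x)=(b_1+\lambda x_1,\,b_2+\lambda x_2,\,0)$.

**Lemma 3.2.** *We have $\mathcal N_{X_0}[\partial_iX_0]=0$. Conversely, let $\phi\in H^1_{\rm loc}$ satisfy $\mathcal N_{X_0}[\nabla\phi]=0$ on a convex open set. Then $\nabla\phi=(k\cdot\nabla)X_0$ for a unique $k\in\mathcal H$.*

*Proof.* The first statement follows by differentiating $\Psi(t^0)=0$.

If $q(\nabla\phi)=0$, then $\nabla\phi=L(\tau)$, where $\tau_i$ depends only on $\xi_i$. Since $f'$ vanishes only on $\pi\mathbb Z$, (3.4) shows that the functions $\gamma_i:=\tau_i/f'$ satisfy $\sum_i\gamma_i(\xi_i)=0$ almost everywhere. For any given value of one $\xi_i$, the other two can be chosen outside $\pi\mathbb Z$. Hence each $\gamma_i$ is locally integrable.

Differentiation gives $\gamma_1'(\xi_1)=\gamma_2'(\xi_2)=\gamma_3'(\xi_3)$ in distributions. Therefore $\gamma_i=b_i+\lambda\xi_i$ with $\sum_i b_i=0$, which is the claim. □

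## 4. Stability of the periodic pattern

By (3.3) and Fourier expansion, there is a smooth, odd, periodic, planar map $v_1$ with

$$-\partial_2^2(v_1)_1=\partial_1[\partial_1g(t^0)],\quad-\partial_1^2(v_1)_2=\partial_2[\partial_2g(t^0)],\quad-(\partial_1-\partial_2)^2(v_1)_3=\partial_1[\partial_3g(t^0)].$$

These equations say that the stress

$$P_0:=D(g\circ T)(X_0)+\tfrac12Dq(\nabla v_1)$$

is divergence free. We fix $C_0>\max(|P_0|+|g(t^0)|)$, which does not depend on $K$ or $\kappa$.

### 4.1. A criterion on large domains

Let $\mathcal C_R:=\{x_1^2+x_2^2<R^2\}\subset\mathbb R^3$.

**Proposition 4.1.** *There are $\eta,K_0,c>0$ with the following property. Let $R\ge1$, let $v$ be smooth and planar on $\mathcal C_{R+20}$, and let $\Phi$ be smooth near the values of $X:=\nabla v$. Assume on $\mathcal C_{R+20}$ that*

*(a) on each ball of radius 3, $\|X-X_0(\cdot+z)\|_{C^1}<\eta$ for some shift $z$;*

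*(b) $|\Phi(X)|+|D\Phi(X)|<C_0$;*

*(c) $D^2\Phi(X)>D^2\Phi_0(X)+K_0\mathcal N_X-\eta|\cdot|^2$ as quadratic forms.*

*If in addition $|\operatorname{div}D\Phi(X)|\le R^{-2}$, then*

$$\mathcal Q(\phi):=\int D^2\Phi(X)[\nabla\phi]\,dx\ge cR^{-2}\int|\nabla\phi|^2dx\qquad\text{for all }\phi\in C_c^\infty(\mathcal C_R;\mathbb R^3).$$

*Proof.* Unmarked norms are $L^2$ norms. The constants $c,C$ below are independent of $R$, $\Phi$, $K_0$ and of small $\eta$.

*Step 1: an identity.* Let $h$ be smooth with compact support in $\mathcal C_{R+10}$. Write $\dot{(\ )}:=(h\cdot\nabla)(\ )$ and

$$\phi=Xh+w,\qquad Y:=X\nabla h+\nabla w,\qquad\text{so that}\quad\nabla\phi=\dot X+Y .$$

Put $P:=D\Phi(X)$ and $\mathsf E:=X^TP-\Phi(X)Id$. Then $\operatorname{div}\mathsf E=X^T\operatorname{div}P$, and

$$\mathcal Q(\phi)=\int D^2\Phi(X)[Y]+2\dot P:\nabla w+\dot P:\nabla(Xh)+\dot P:X\nabla h .$$

For any smooth matrix field $Z$ and vector field $\psi$, two integrations by parts give

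$$\int\dot Z:\nabla\psi=\int Z:(\nabla\psi\nabla h-\nabla\psi\operatorname{div}h)+\operatorname{div}Z\cdot(\nabla\psi\,h). \tag{4.1}$$

Apply (4.1) to $(P,w)$ and to $(P,Xh)$. Apart from terms with $\operatorname{div}P$, the terms that still contain an undifferentiated $h$ add up to

$$P:\dot X\nabla h-(P:\dot X)\operatorname{div}h+\dot P:X\nabla h=\dot{\mathsf E}:\nabla h .$$

We apply (4.1) once more, to $(\mathsf E,h)$. Using $\|h\|\le CR\|\nabla h\|$ in the terms with $\operatorname{div}P$, we arrive at

$$\mathcal Q(\phi)\ge\int D^2\Phi(X)[Y]-C\|\nabla h\|\big(\|\nabla h\|+\|Y\|\big). \tag{4.2}$$

*Step 2: choice of $h$.* For $j\in\mathbb Z^3$, let $B_j$ and $B_j^*$ be the balls about $j$ of radius 1 and 3. Choose translates $\zeta_j\in C_c^\infty(B_j)$ of one function with $\sum_j\zeta_j^2=1$.

For $k\in\mathcal H$, we have $(k\cdot\nabla)X=\nabla(Xk-\lambda v)$. Let $\mathcal J_j$ be the six-dimensional space of functions on $B_j^*$ with such a gradient. Subtract from $\phi$ its $L^2(B_j^*)$-projection onto $\mathcal J_j$, and call the remainder $r^j$. Thus

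$$\nabla r^j=\nabla\phi-(h^j\cdot\nabla)X\quad\text{with }h^j\in\mathcal H .$$

If $B_j^*$ misses the support of $\phi$, we take $r^j=h^j=0$. Define

$$h:=\sum_j\zeta_j^2h^j,\qquad\varrho^2:=\sum_j\|r^j\|^2_{L^2(B_j^*)} .$$

If $B_i$ meets $B_j$, then $\nabla(r^i-r^j)=((h^j-h^i)\cdot\nabla)X$ on $B_j$. Equivalence of norms in finite dimensions gives

$$\|h^i-h^j\|_{C^1(B_j)}\le C\|r^i-r^j\|_{L^2(B_j)} .$$

The constant is uniform for the shifts of $X_0$ by compactness, and hence for $X$ by (a). As the $h^j$ are affine, chaining these estimates yields $\sum_j\|h-h^j\|^2_{C^1(B_j^*)}\le C\varrho^2$.

The expressions $\partial_1h_1-\partial_2h_2$, $\partial_1h_2$, $\partial_2h_1$ and $\partial_3h$ vanish on $\mathcal H$, so their norms are at most $C\varrho$. Moreover, $\int\partial_1h_1\partial_2h_2=\int\partial_1h_2\partial_2h_1$. Since $Y-\nabla r^j=((h^j-h)\cdot\nabla)X$, we conclude

$$\|\nabla h\|^2+\sum_j\|Y-\nabla r^j\|^2_{L^2(B_j^*)}\le C\varrho^2 . \tag{4.3}$$

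*Step 3: Gårding's inequality.* By (4.3), $\sum_j\|\zeta_jY-\nabla(\zeta_jr^j)\|^2\le C\varrho^2$. Applying Gårding's inequality to each $\zeta_jr^j$ and using (a), we get $\int D^2\Phi_0(X)[Y]\ge c\|Y\|^2-C\varrho^2$. With (c), (4.2) and (4.3), this gives

$$\mathcal Q(\phi)\ge c\|Y\|^2-C\varrho^2+K_0\int\mathcal N_X[Y]. \tag{4.4}$$

*Step 4: the remainder.* On a ball of radius 3, let $\mathcal J^z$ be defined like $\mathcal J_j$, with $X_0(\cdot+z)$ in place of $X$. For every $\theta>0$, there is $C_\theta$, independent of $z$, with

$$\operatorname{dist}_{L^2}(r,\mathcal J^z)^2\le\theta\|\nabla r\|^2+C_\theta\int\mathcal N_{X_0(\cdot+z)}[\nabla r].$$

Otherwise we would find a sequence with mean zero, distance one, bounded gradients and convergent shifts, along which the last integral tends to zero. Its weak $H^1$ limit would have distance one, and yet belong to $\mathcal J^z$ by Lemma 3.2.

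For the shift $z$ belonging to $B_j^*$, we have $\|r^j\|\le2\operatorname{dist}(r^j,\mathcal J^z)$, because $r^j\perp\mathcal J_j$. We sum over $j$ and use (a), (4.3) and $\mathcal N_{X_0}[\partial_iX_0]=0$ to obtain

$$\varrho^2\le C(\theta+C_\theta\eta)(\|Y\|^2+\varrho^2)+CC_\theta\int\mathcal N_X[Y].$$

Choose first $\theta$ small, then $\eta$ small, and then $K_0$ large. Now (4.4) gives $\mathcal Q(\phi)\ge c(\|Y\|^2+\varrho^2)$. Finally, $\|\nabla\phi\|\le\|Y\|+C\|h\|\le\|Y\|+CR\varrho$. □

### 4.2. The cell problem

Let $\mathcal Z\subset L^2(\mathbb T^2;\mathbb R^3)$ be spanned by the constants and by $\partial_1v_0,\partial_2v_0$. A *test triple* $(G,\Theta,\phi)$ consists of $G\in\mathbb R^{3\times2}$, a matrix $\Theta\in\mathbb R^{2\times2}$ of rank at most one, and $\phi\in H^1(\mathbb T^2;\mathbb R^3)$ with $\phi\perp\mathcal Z$. Its norm is given by

$$\|(G,\Theta,\phi)\|^2:=|G|^2+|\Theta|^2+\langle|\nabla\phi|^2\rangle .$$

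Every odd function is orthogonal to $\mathcal Z$.

**Lemma 4.2.** *For sufficiently large $K$, all test triples satisfy*

$$\big\langle(D^2\Phi_0(X_0)+K\mathcal N_{X_0})[G+X_0\Theta+\nabla\phi]\big\rangle-2C_0|\Theta|\langle|\nabla\phi|\rangle\ge c\|(G,\Theta,\phi)\|^2 .$$

*Proof.* Let $2c$ be the leading constant in Gårding's inequality on $\mathbb T^2$. Suppose that the estimate fails for triples of norm one with $K\to\infty$, and let $(G,\Theta,\phi)$ be a weak limit. Then $H:=G+X_0\Theta+\nabla\phi$ satisfies $\mathcal N_{X_0}[H]=0$. The same holds for

$$H+(\Theta x\cdot\nabla)X_0=\nabla(Gx+X_0\Theta x+\phi).$$

By Lemma 3.2, $H=((k-\Theta x)\cdot\nabla)X_0$ with $k\in\mathcal H$. Since $H$ is periodic, $k-\Theta x$ is constant. Hence $\Theta$ is a multiple of the identity, and the rank condition gives $\Theta=0$. It follows that $G=\langle H\rangle=0$ and $\phi\in\mathcal Z$, so $\phi=0$.

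Thus the triples tend weakly to zero. By Gårding's inequality, the lower limit of the left-hand sides is at least $2c$, a contradiction. □

From now on, we fix $K\ge K_0$ as in Lemma 4.2.

**Definition 4.3** (Stable cell). A smooth, odd, periodic, planar map $v$ is a stable cell of $\Phi$ if $X:=\nabla v$ satisfies $\operatorname{div}D\Phi(X)=0$, conditions (a)–(c) of Proposition 4.1 with $z=0$, and

$$\big\langle D^2\Phi(X)[G+X\Theta+\nabla\phi]+2D\Phi(X):\nabla\phi\,\Theta\big\rangle\ge c\|(G,\Theta,\phi)\|^2 \tag{4.5}$$

for all test triples.

By (4.5), the linearized equation is invertible on odd functions, and all the inequalities above are open conditions. The implicit function theorem therefore shows that a stable cell persists, with a $C^2$-small change, under perturbations of $\Phi$ that are $C^5$-small near the values of $X$.

**Proposition 4.4.** *For all large $\kappa$, the energy $\Phi_{K,\kappa}$ has a stable cell $v^\kappa$, and $v^\kappa\to v_0$ in $C^2$.*

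*Proof.* Let $\mathcal L_\kappa\phi:=-\operatorname{div}(D^2\Phi_{K,\kappa}(X_0)\nabla\phi)$. By (3.10) and Lemma 4.2, this operator is coercive on odd functions, uniformly for large $\kappa$. The part multiplied by $\kappa$ has constant coefficients, so commutators with derivatives do not depend on $\kappa$. Differentiating up to three times and using Gårding's inequality, we obtain for odd $\phi$

$$\|\phi\|_{H^4}+\kappa^{1/2}\|Dq(\nabla\phi)\|_{H^3}\le C\|\mathcal L_\kappa\phi\|_{H^2}. \tag{4.6}$$

Put $\mathsf P:=D(g^K\circ T)$ and $v^\kappa=v_0+\kappa^{-1}v_1+\phi$. Since $\operatorname{div}P_0=0$, the equilibrium equation reads

$$\mathcal L_\kappa\phi=\operatorname{div}\big[\mathsf P(X_0+\kappa^{-1}\nabla v_1+\nabla\phi)-\mathsf P(X_0)-D\mathsf P(X_0)\nabla\phi\big].$$

As a map from $H^4$ to $H^2$, the right-hand side has size $O(\kappa^{-1}+\|\phi\|^2_{H^4})$ and local Lipschitz constant $O(\kappa^{-1}+\|\phi\|_{H^4})$. The contraction principle gives an odd solution with $\|\phi\|_{H^4}=O(\kappa^{-1})$. It is smooth by elliptic regularity.

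By (4.6), $\kappa Dq(\nabla\phi)\to0$ uniformly. Therefore $D\Phi_{K,\kappa}(\nabla v^\kappa)\to P_0$ and $\Phi_{K,\kappa}(\nabla v^\kappa)\to g(t^0)$ uniformly. This proves (a) and (b). Since $\Psi(T\nabla v^\kappa)\to0$, condition (c) and (4.5) follow from (3.10) and Lemma 4.2. □

## 5. Construction of the stored energy function

**Theorem 5.1.** *Let $W_0$ satisfy Assumption 2.1 and let $\Lambda>0$. There is $W\ge W_0$, satisfying Assumption 2.1 and equal to $W_0$ for $|F|\le\Lambda/2$, with the following property.*

*There is a smooth diffeomorphism $y_*$ of $\mathbb R^3$, with $y_*-\Lambda\,id$ periodic and non-constant, which is an equilibrium of $W$ and a strict local minimizer on every bounded Lipschitz domain.*

In particular, if $W_0$ is minimal exactly on $SO(3)$ and $\Lambda\ge4$, the same is true of $W$.

*Proof.* *Step 1: frame indifference.* Define

$$V(F):=\tfrac12|Fe_3|^2+|(\operatorname{Cof}F)e_1|+|(\operatorname{Cof}F)e_2|+\tfrac12\big(Fe_3\cdot F(e_1-e_2)\big)^2,$$

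$$N(F):=F_{33}-\tfrac12+(\operatorname{Cof}F)_{11}+(\operatorname{Cof}F)_{22}.$$

The function $V$ is frame indifferent and $N$ is polyaffine. Expansion gives

$$(V-N)(Id+X)=\tfrac12q(X)+O(|X|^3).$$

Next, use the identity $|z|-z\cdot e=\frac{|z|}2\big|z/|z|-e\big|^2$ for unit vectors $e$. For $F$ near a rotation $Q$, it shows that

$$(V-N)(F)\ge\tfrac18\big(|Qe_1-e_1|^2+|Qe_3-e_3|^2\big)-C|F-Q|^2 .$$

Thus there is an absolute constant $c_2>0$ with

$$(V-N)(F)\ge c_2|F-Id|^2-C\operatorname{dist}(F,SO(3))^2\quad\text{near }SO(3). \tag{5.1}$$

Fix $\kappa>\max(\kappa_0,C_B/c_2)$ so large that $v^\kappa$ exists and $T\nabla v^\kappa$ takes values in $\mathcal T_K$. Let $\mathcal O\subset\mathbb M^3$ be a bounded open neighborhood of the values of $\nabla v^\kappa$ with $T\overline{\mathcal O}\subset\mathcal T_K$. For small $\varepsilon>0$, set

$$w(F):=g^K\Big(T\,\frac{F^TF-Id}{2\varepsilon}\Big)+\frac{\kappa}{\varepsilon^2}V(F),\qquad\Phi^\varepsilon(X):=\Big(w-\frac\kappa{\varepsilon^2}N\Big)(Id+\varepsilon X).$$

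Then $w$ is frame indifferent and smooth on $\mathcal V:=SO(3)(Id+\varepsilon\mathcal O)$. As $\varepsilon\to0$, we have $\Phi^\varepsilon\to\Phi_{K,\kappa}$ locally uniformly with all derivatives.

*Step 2: supporting functions.* We claim that, for small $\varepsilon$, $X\in\mathcal O$ and $Id+\varepsilon X'\in\mathcal V$,

$$\Phi^\varepsilon(X')\ge\Phi^\varepsilon(X)+D\Phi^\varepsilon(X):(X'-X)+\beta_{TX}:\operatorname{Cof}(X'-X). \tag{5.2}$$

The first term of $w$ is bounded on $\mathcal V$, uniformly in $\varepsilon$. By (5.1), the left-hand side of (5.2) is at least $\kappa c_2|X'|^2-C$. The right-hand side is at most $C_B|X'|^2+C(1+|X'|)$. This proves (5.2) for $|X'|\ge R$, with $R$ independent of $\varepsilon$.

For $|X'|\le R$, write $Id+\varepsilon X'=Q(Id+\varepsilon X'')$ with $X''\in\mathcal O$. Comparing $F^TF$ on both sides gives $TX'=TX''+O(\varepsilon)$, so $TX'\in\mathcal T_K$. Now (5.2) follows from (3.9) and the convergence in $C^2$.

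We fix $\varepsilon$ so small that (5.2) holds, that $\Phi^\varepsilon$ has a stable cell with gradient in $\mathcal O$, and that $\varepsilon|X|\le1/200$ on $\mathcal O$.

*Step 3: extension.* By (5.2), for each $F\in Id+\varepsilon\mathcal O$ there is a polyaffine function $\ell_F$ with $\ell_F(F)=w(F)$ and $\ell_F\le w$ on $\mathcal V$. The coefficients of these functions are bounded. Hence

$$\hat w(F'):=\sup\{\ell_F(QF'):F\in Id+\varepsilon\mathcal O,\ Q\in SO(3)\}$$

is polyconvex, frame indifferent and equal to $w$ on $\mathcal V$, and $|\hat w|\le C(1+|M|)$.

Let $\hat w_\tau$ be its convolution on $\mathbb M^3$ with a radial mollifier of radius $\tau\le1$. This function is smooth, polyconvex and frame indifferent, and has the same growth. As $\tau\to0$, it converges to $w$ with all derivatives, locally in $\mathcal V$.

We have $|\det F|\le1/8$ for $|F|\le1/2$, and $\det\ge1/2$ on $\mathcal V$. Thus there are $\mu$ and $s_0$, independent of $\tau$, such that $\hat w_\tau+\mu\det$ is at most $s_0$ on the first set and at least $s_0+1$ on the second. Let $\chi$ be smooth and convex with $\chi=0$ on $]-\infty,s_0]$ and $\chi'=1$ on $[s_0+1,\infty[$. For $\gamma>0$, define

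$$W(F):=W_0(F)+\gamma\,\chi\big((\hat w_\tau+\mu\det)(F/\Lambda)\big).$$

The added term is smooth, non-negative, polyconvex, frame indifferent and bounded by $C(1+|M|)$. It vanishes for $|F|\le\Lambda/2$. Hence $W$ satisfies Assumption 2.1.

On $\mathcal O$, the function $\gamma^{-1}W(\Lambda(Id+\varepsilon X))$ differs by a polyaffine function from

$$\Phi(X):=\Phi^\varepsilon(X)+(\hat w_\tau-w)(Id+\varepsilon X)+\gamma^{-1}W_0(\Lambda(Id+\varepsilon X)). \tag{5.3}$$

For small $\tau$ and large $\gamma$, this is a small perturbation of $\Phi^\varepsilon$. So $\Phi$ has a stable cell $v_*$ with gradient in $\mathcal O$. Since $0\notin\mathcal O$, it is not constant.

The map $y_*:=\Lambda(id+\varepsilon v_*)$ is an equilibrium of $W$. It is a diffeomorphism because $\varepsilon|\nabla v_*|\le1/200$. By Proposition 4.1, its second variation is positive definite on $H^1_0(\Omega)$ for every bounded $\Omega$. Proposition 2.3 completes the proof. □

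## 6. Limits of local energy minimizers

The rescaled maps $y_*(nx)/n$ oscillate, but their limit is affine and thus an equilibrium. To obtain a different limit, we let the mean gradient and the wave vectors vary slowly. The expansion follows Whitham's modulation theory [20], and Proposition 4.1 turns it into exact solutions.

Let $\Phi$ be given by (5.3), and let $D_r\subset\mathbb R^2$ be the disc of radius $r$ about the origin.

**Proposition 6.1.** *There are smooth planar maps $v^n$ and $\bar v$ on $\mathcal C_2$ with the following properties.*

1. *$\nabla v^n$ takes values in $\mathcal O$, and $\operatorname{div}D\Phi(\nabla v^n)=0$.*
2. *The second variation at $v^n$ is coercive on $H^1_0(\mathcal C_2)$.*
3. *$v^n\to\bar v$ uniformly.*
4. *$|\nabla\bar v(0)|\le1/10$ and $\nabla^2\bar v(0)\ne0$.*

*Proof.* *Step 1: the averaged problem.* For $(G,\Theta)\in\mathbb R^{3\times2}\times\mathbb R^{2\times2}$ near $(0,Id)$, the implicit function theorem gives an odd periodic solution $U_{G,\Theta}(\theta)$ of

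$$\operatorname{div}_\theta\big(D\Phi(G+\nabla_\theta U\,\Theta)\,\Theta^T\big)=0. \tag{6.1}$$

It is smooth in all variables, and $U_{0,Id}=v_*$. By (4.5) and continuity, the kernel of the linearization of (6.1) on periodic functions has dimension at most five. It is therefore spanned by the constants and by $\partial_{\theta_1}U,\partial_{\theta_2}U$.

Define $\bar\Phi(G,\Theta):=\langle\Phi(G+\nabla_\theta U_{G,\Theta}\Theta)\rangle$, regarded as a function on $5\times2$ matrices. With $P:=D\Phi(G+\nabla_\theta U\,\Theta)$, equation (6.1) gives

$$D\bar\Phi=\big(\langle P\rangle,\langle\nabla_\theta U^TP\rangle\big).$$

The second derivative of $\bar\Phi$ at $(0,Id)$ in a direction $(G,\Theta)$ is the left-hand side of (4.5), where $\phi$ is the corresponding derivative of $U$. This $\phi$ is odd. Hence $\bar\Phi$ satisfies the strict Legendre–Hadamard condition near $(0,Id)$.

Consider the system

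$$\operatorname{div}D\bar\Phi(\nabla\mathbf a)=0,\qquad\mathbf a:\overline{D_4}\to\mathbb R^3\times\mathbb R^2. \tag{6.2}$$

It has the solution $(0,id)$. The homogeneous quadratic maps $\mathbb R^2\to\mathbb R^5$ form a space of dimension 15, on which the linearized system imposes five conditions. Those whose first three components vanish form a space of dimension six. So the linearized system has a quadratic solution $\mathbf q$ whose first three components are not all zero.

By Schauder theory and the implicit function theorem, (6.2) with boundary values $(0,id)+s\mathbf q$ has a smooth solution

$$\mathbf a_0=(0,id)+s\mathbf q+O(s^2)\quad\text{in }C^{2,1/2}(\overline{D_4}).$$

Fix $s>0$ small, and let $\bar v$ consist of the first three components of $\mathbf a_0$. Then property 4 holds. Moreover, the linearization $\bar{\mathcal L}$ of (6.2) at $\mathbf a_0$ maps $C^\infty(\overline{D_4})$ onto itself.

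*Step 2: approximate solutions.* Let $\sigma=1/n$. For $\mathbf a=(\tilde v,\vartheta)$ and a corrector $\tilde U(x,\theta)$, periodic in $\theta$, put

$$U:=U_{\nabla\mathbf a(x)}(\theta)+\tilde U(x,\theta),\qquad v:=\tilde v+\sigma U(x,\vartheta/\sigma).$$

Then $\operatorname{div}D\Phi(\nabla v)=\sigma^{-1}\mathcal F(x,\vartheta/\sigma)$, where

$$X:=\nabla\tilde v+\nabla_\theta U\nabla\vartheta+\sigma\nabla_xU,\qquad P:=D\Phi(X),\qquad\mathcal F:=\operatorname{div}_\theta(P\nabla\vartheta^T)+\sigma\operatorname{div}_xP .$$

Integration by parts in $\theta$, together with $\langle\partial_{\theta_k}\Phi(X)\rangle=0$, gives the exact identity

$$\big(\langle\mathcal F\rangle,\langle\nabla_\theta U^T\mathcal F\rangle\big)=\sigma\mathcal G,\qquad\mathcal G:=\operatorname{div}_x\big(\langle P\rangle,\langle\nabla_\theta U^TP\rangle\big). \tag{6.3}$$

We claim that, for each $i\ge1$, there are polynomials $\mathbf a=\mathbf a_0+O(\sigma)$ and $\tilde U=O(\sigma)$ in $\sigma$, with smooth coefficients, such that $\mathcal F,\mathcal G=O(\sigma^i)$ with all derivatives in $(x,\theta)$. For $i=1$, this follows from (6.1) and (6.2).

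Suppose it holds for $i$. By (6.3), the coefficient of $\sigma^i$ in $\mathcal F$ is orthogonal, for each $x$, to the kernel of the self-adjoint linearization of (6.1) at $\nabla\mathbf a_0(x)$. This kernel has constant dimension. We can therefore cancel the coefficient by adding a smooth term $\sigma^iU_i$ to $\tilde U$, and $\mathcal G$ remains $O(\sigma^i)$.

Next we add $\sigma^i\mathbf a_i$ to $\mathbf a$. This changes $\mathcal F$ only by $O(\sigma^{i+1})$, since $\mathcal F$ vanishes for every $\mathbf a$ when $\sigma=0$ and $\tilde U=0$. It changes $\mathcal G$ by $\sigma^i\bar{\mathcal L}\mathbf a_i+O(\sigma^{i+1})$. A suitable choice of $\mathbf a_i$ completes the induction.

*Step 3: exact solutions.* Take $i=10$ and rescale to $\hat v(x):=nv(x/n)$ on $D_{4n}$. Each derivative of $\nabla\hat v$ is bounded uniformly in $n$, and $\operatorname{div}D\Phi(\nabla\hat v)=O(n^{-10})$ with all derivatives. On each ball of radius 3, $\nabla\hat v$ is within $O(s+1/n)$ of a shift of $\nabla v_*$ in $C^1$. For $s$ small and $n$ large, conditions (a)–(c) thus hold with a uniform margin.

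Let $\mathcal L$ be the linearized operator at $\hat v$. We apply Proposition 4.1 with $R=3n$ to planar functions multiplied by increasingly wide cut-offs in $x_3$. This gives coercivity with constant $cn^{-2}$ on $H^1_0(D_{3n})$. By Poincaré's inequality and the uniform local elliptic estimates,

$$\|\phi\|_{H^4(D_{3n})}\le Cn^4\|\mathcal L\phi\|_{H^2(D_{3n})}\qquad\text{for }\phi\in H^4\cap H^1_0 .$$

The residual has $H^2$ norm $O(n^{-9})$. The nonlinear remainder is quadratic from $H^4$ to $H^2$, with constants independent of $n$. The contraction principle on a ball of radius $Cn^{-5}$ now yields a smooth exact solution $\hat v+\phi$ on $D_{3n}$ with $\|\phi\|_{C^2}\to0$.

This solution again satisfies (a)–(c), so Proposition 4.1 applies with $R=2n$. Scaling back gives $v^n$. □

**Theorem 6.2.** *The function $W$ in Theorem 5.1 can be chosen such that the following also holds. On every bounded Lipschitz domain $\Omega$, there are $y_n,\bar y\in C^\infty(\overline\Omega;\mathbb R^3)$ such that*

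1. *$y_n-\Lambda\,id$ and $\bar y-\Lambda\,id$ have Lipschitz constant at most $\Lambda/200$;*
2. *each $y_n$ is an equilibrium and a strict local minimizer under its own boundary values;*
3. *$y_n\to\bar y$ uniformly on $\overline\Omega$, and $\bar y$ is not an equilibrium.*

*Proof.* By translation and scaling, we may assume $0\in\Omega\subset\mathcal C_1$. Set

$$y_n:=\Lambda(id+\varepsilon v^n),\qquad\bar y:=\Lambda(id+\varepsilon\bar v).$$

Propositions 6.1 and 2.3 give everything except the failure of equilibrium. We are done if $\operatorname{div}DW(\nabla\bar y)(0)\ne0$. Otherwise we modify $W$, independently of $\Omega$.

Let $\mathsf C:=\nabla\bar y^T\nabla\bar y$. The identity

$$2\partial_{jk}\bar y\cdot\partial_l\bar y=\partial_j\mathsf C_{kl}+\partial_k\mathsf C_{jl}-\partial_l\mathsf C_{jk}$$

shows that $\nabla\mathsf C(0)\ne0$. Choose an invertible symmetric matrix $\mathsf S$ with $\nabla(\mathsf S:\mathsf C)(0)\ne0$, and put

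$$W_1(F):=\zeta(F^TF)\big(\mathsf S:(F^TF-\mathsf C(0))\big)^2 .$$

Here $\zeta\ge0$ is smooth, has small support, and equals one near $\mathsf C(0)$. Then

$$\operatorname{div}DW_1(\nabla\bar y)(0)=4\nabla\bar y(0)\,\mathsf S\,\nabla(\mathsf S:\mathsf C)(0)\ne0 .$$

The quantity $|T(\Lambda^{-2}F^TF-Id)|/(2\varepsilon)$ exceeds $1/2$ on $\Lambda(Id+\varepsilon\mathcal O)$ if $\varepsilon$ was chosen small. It is below $1/4$ at $F=\nabla\bar y(0)$. Thus we can arrange that $W_1$ vanishes near all values of $\nabla y_*$ and $\nabla y_n$, and for $|F|\le\Lambda/2$.

For small $\lambda>0$, the function $\frac{c_0}2|F|^2+\lambda W_1$ is convex. Hence $W+\lambda W_1$ satisfies Assumption 2.1 and has all the stated properties. □

## 7. Consequences for optimal control

In this section, $W$ is the stored energy function of Theorem 6.2.

### 7.1. Non-uniqueness of global minimizers

**Theorem 7.1.** *Let $\Omega$ be a ball. There is a smooth orientation preserving diffeomorphism $b$ of $\mathbb R^3$ such that $I$ has at least two global minimizers in $\mathcal A(b)$. One of them is $b$.*

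*Proof.* Let $B_R$ be the ball of radius $R$ about the origin. Let $\mathcal R$ be the set of radii for which $y_*$ is a global minimizer on $B_R$. A competitor on a smaller ball can be extended by $y_*$, so $\mathcal R$ is an interval.

It contains all small $R$. Indeed, a competitor $z$ of lower energy on $B_R$ satisfies $\|\nabla z\|_{L^2}^2\le CR^3$. Its extension is then close to $y_*$ in $L^2(B_1)$, which contradicts Theorem 5.1.

Next, $\mathcal R$ is bounded. The minors of $\nabla y_*$ have mean $M(\Lambda Id)$, so Assumption 2.1(2) gives $\langle W(\nabla y_*)\rangle>W(\Lambda Id)$. We interpolate between $y_*$ and $\Lambda\,id$ in a boundary layer of fixed large width. This costs $O(R^2)$ and gains at least $cR^3$.

Let $R_*:=\sup\mathcal R$. To see that $R_*\in\mathcal R$, let $z$ be a competitor on $B_{R_*}$. For $\lambda<1$, the map

$$x\mapsto y_*\big(\lambda\,y_*^{-1}(z(x/\lambda))\big)$$

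is a competitor on $B_{\lambda R_*}$. By Assumption 2.1(3) and dominated convergence, its energy tends to that of $z$ as $\lambda\to1$. Hence $z$ has at least the energy of $y_*$.

Finally, choose $R_j\downarrow R_*$ and competitors $z_j$ on $B_{R_j}$ with less energy than $y_*$. Extend them by $y_*$ to $B_{R_*+1}$. Local minimality on this ball gives $\|z_j-y_*\|_{L^2}\ge r>0$. A weak $H^1$ limit $z$ therefore differs from $y_*$. It equals $y_*$ outside $B_{R_*}$ and has no larger energy. So it is a second global minimizer on $B_{R_*}$, and scaling gives the result. □

We may add $|F|^4+|\operatorname{Cof}F|^4/(\det F)^3$ to the reference law (2.1) without violating Assumption 2.1. Finite energy then implies $z\in W^{1,4}$ and $\int|(\nabla z)^{-1}|^4\det\nabla z<\infty$. By Ball's invertibility theorem ([2], Thm. 2), both minimizers are then homeomorphisms of $\Omega$ onto $b(\Omega)$.

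### 7.2. Global and local minimizers as states

Let $\bar y$ be as in Theorem 6.2. The control $u$ displaces the boundary from the position $\bar y|_\Gamma$, and belongs to

$$U_{\rm ad}:=\{u:\Gamma\to\mathbb R^3:\operatorname{Lip}(u)\le\Lambda/100\}.$$

For $\alpha>0$ and $y_d\in L^2(\Omega)$, we minimize

$$J(y,u):=\frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\alpha2\|u\|^2_{L^2(\Gamma)}$$

over $u\in U_{\rm ad}$ and $y\in\mathcal A(\bar y+u)$, subject to one of the following constraints:

- $(\mathrm G)$: $y$ is a global minimizer of $I$;
- $(\mathrm L)$: $y$ is a local minimizer of $I$;
- $(\mathrm L_\mu)$: $y$ is a local minimizer of $I+\frac\mu2\|\cdot-y_d\|_{L^2}^2$, where $\mu>0$.

The last constraint uses the energy modification of ([15], Sect. 5.2).

**Theorem 7.2.** *For the material of Theorem 6.2, the following holds on every bounded Lipschitz domain.*

1. *Problem $(\mathrm G)$ has a solution for every $y_d$. For $y_d=\bar y$, its value is positive.*
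2. *For $y_d=\bar y$, problem $(\mathrm L)$ has infimum zero and no solution.*
3. *For $y_d=\bar y$, the infimum of $(\mathrm L_\mu)$ tends to zero as $\mu\to0$. Feasible pairs whose cost is within $o(1)$ of this infimum converge in $L^2(\Omega)\times L^2(\Gamma)$ to $(\bar y,0)$, whose state is not an equilibrium.*

*Proof.* A smooth local minimizer with positive determinant on $\overline\Omega$ is an equilibrium. Hence $(\bar y,0)$ is infeasible for $(\mathrm G)$ and $(\mathrm L)$. For $y_d=\bar y$, it is the only pair with $J=0$. On the other hand, the pairs $(y_n,u_n)$ with $u_n:=(y_n-\bar y)|_\Gamma$ are feasible for $(\mathrm L)$, and $J(y_n,u_n)\to0$. This proves the second statement.

For the third, we argue as in [9]. Fix $n$ and minimize the modified energy over a closed $L^2$ ball in $\mathcal A(y_n)$ on which $y_n$ is the only minimizer of $I$. As $\mu\to0$, the minimizers converge to $y_n$ in $L^2$ by lower semicontinuity. For small $\mu$ they lie inside the ball, and are therefore local minimizers. So the upper limit of the infima is at most $J(y_n,u_n)$ for every $n$, and the statement follows.

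It remains to prove existence for $(\mathrm G)$. Let $(z_k,w_k)$ be a minimizing sequence and put $b_k:=\bar y+w_k$ on $\Gamma$. By Kirszbraun's theorem, $b_k-\Lambda\,id$ has an extension with Lipschitz constant at most $\Lambda/50$. Hence $I(z_k)\le C$. Along a subsequence, $z_k\rightharpoonup z$ in $H^1$ and $w_k\to u\in U_{\rm ad}$ uniformly. Set $b:=\bar y+u$.

Define $\psi_k:=(b_k-b)\circ b^{-1}$ on $b(\Gamma)$, and $\psi_k:=0$ at distance at least $49\|b_k-b\|_\infty$ from $b(\Gamma)$. This map has Lipschitz constant at most $1/49$, and we extend it to $\mathbb R^3$ with the same constant.

Let $v\in\mathcal A(b)$. Since $\det\nabla v>0$ almost everywhere, preimages of null sets under $v$ are null. Thus the chain rule applies to $v_k:=v+\psi_k\circ v$, and for almost every $x$ we have $\nabla v_k(x)=\nabla v(x)$ for all large $k$. By Assumption 2.1(3), $v_k\in\mathcal A(b_k)$ and $I(v_k)\to I(v)$. Consequently,

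$$I(z)\le\liminf_{k\to\infty}I(z_k)\le\lim_{k\to\infty}I(v_k)=I(v).$$

So $(z,u)$ is feasible, and it is optimal because $J(z_k,w_k)\to J(z,u)$. □

The proof of the second statement applies to every class of states that contains the smooth, injective strict local minimizers and whose smooth members are equilibria. Requiring smoothness, injectivity or a positive second variation therefore does not restore existence.

## 8. Conclusion and outlook

Strict polyconvexity, frame indifference and homogeneity do not exclude stable microstructure. Under these assumptions, the existence theory for optimal control cannot be transferred from global to local energy minimizers, at least for displacement control.

Along the sequence of Theorem 6.2, no uniform size of the neighborhoods of minimality is available. This suggests formulating control problems for local minimizers with a quantitative stability requirement, such as a prescribed energy barrier. It remains open whether the phenomenon occurs for an isotropic law, in particular for (2.1) itself, and whether it occurs under traction control with active contact.
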